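# REUSING A FEW FIXED MINI-BATCHES FOR MANY ITERATIONS: METHODS WITH BOUNDED STATE AND PROBLEMS WITH KNOWN INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that keeps iterating on one mini-batch adapts to it, and the mini-batch gradient then stops representing the full objective. We show how reweighting prevents this. Consider a finite sum or an expectation in $n$ variables whose component gradients are bounded by $G$. Our estimator draws logarithmically many mini-batches once. With high probability, it then returns the full gradient with error at most $\varepsilon$ in each of $T$ iterations. If the iterative method stores $D$ bits between iterations, then $G^2/\varepsilon^2+(D+n)G/\varepsilon$ sampled components suffice, whereas uniform convergence requires $DG^2/\varepsilon^2$. Here and below, polylogarithmic factors in $n$, $T$, $G/\varepsilon$, and the inverse failure probability are omitted. For $T\ge D^3$, the term $DG/\varepsilon$ is necessary, up to a logarithm, for estimators that see the sampled gradients only at the iteration points. If the inputs are known and only labels from $K$ classes are unknown, then $G^2\ln(eK)/\varepsilon^2$ labels suffice for every method, whatever its state size. It follows that an $\varepsilon$-stationary point of a smooth nonconvex objective that is bounded below can be found from $G^2/\varepsilon^2+nG/\varepsilon$ samples, or from $G^2\ln(eK)/\varepsilon^2$ labels. The smoothness constant and the initial gap enter only through logarithms.

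**Keywords.** Adaptive data analysis; Limited-memory methods; Mini-batch reuse; Nonconvex optimization; Sample complexity.

**2020 Mathematics Subject Classification.** 90C15, 90C26, 90C06, 68Q32.

## 1. INTRODUCTION

Jahn [1] proposed a stochastic quasi-Newton method with two distinctive features. It stores only a few vectors, and it performs several iterations on each mini-batch. The number of these inner iterations is kept small, and the convergence analysis assumes that they remain aligned with the first gradient of the mini-batch [1, (4.5) and (4.16)]. Behind this assumption lies a statistical difficulty. After the first step, the iteration point depends on the mini-batch, so the mini-batch gradient is no longer unbiased. The same difficulty arises in mini-batch persistency [2] and data echoing [3, 4].

We ask how much data a long iteration really needs, and whether a small state helps. Let the component gradients be bounded by $G$, and let $\tilde O$ hide polylogarithmic factors. We prove that the following sample sizes suffice to supply a method with $\varepsilon$-accurate full gradients in all of its $T$ iterations.

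* If the method stores $D$ bits, then $\tilde O(G^2/\varepsilon^2+(D+n)G/\varepsilon)$ components suffice.
* If the inputs are known and there are $K$ possible labels, then $\tilde O(G^2\ln(eK)/\varepsilon^2)$ labels suffice, for any state size.

The number of iterations enters only through logarithms. Estimating a single gradient already takes order $G^2/\varepsilon^2$ samples. So in the second case, and in the first case when $D+n\le G/\varepsilon$, the whole run costs essentially as much data as one gradient.

The closest results belong to adaptive data analysis. Fresh mini-batches need $\tilde O(TG^2/\varepsilon^2)$ samples. The private mechanisms of Dwork et al. [5] and Bassily et al. [6] lead to $\tilde O(\sqrt{nT}\,G^2/\varepsilon^2)$. Hardt and Ullman [7] and Steinke and Ullman [8] showed that a polynomial dependence on $T$ is unavoidable without further assumptions. For a method with $D$ bits of state, a union bound gives $\tilde O(DG^2/\varepsilon^2)$, and plain mini-batch averages can do no better in general. Zrnic and Hardt [9] obtained bounds for analysts whose dynamics limit the influence of past answers. We make no assumption on the dynamics. We move $D$ out of the term of order $\varepsilon^{-2}$, and we show that the remaining term $DG/\varepsilon$ is needed by every estimator that works along the iteration points.

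Known inputs are a special case of a distribution that is dominated by a known one. Private multiplicative weights [10, 6] give sample sizes of order $\varepsilon^{-3}$ in this setting. Lyu and Talwar [11] proved that, on general finite domains, this order is necessary if the answers must also stay close to the sample mean. Huh [12] gave an efficient mechanism of order $\varepsilon^{-4}$ for dominated distributions and pointed out the gap to the lower bound $\varepsilon^{-2}$. Our estimates may move away from the sample mean, and they attain the exponent $2$.

For stationary points, let $L$ be the smoothness constant and $\Delta$ the initial gap. The stochastic gradient method uses $O(L\Delta G^2/\varepsilon^4)$ samples [13]. For smooth components, variance reduction gives $O(L\Delta G/\varepsilon^3+G^2/\varepsilon^2)$ [14]. These rates are optimal in high dimension in the stochastic oracle model [15], which does not allow unlimited adaptive reuse of a sample. Uniform convergence gives $\tilde O(nG^2/\varepsilon^2)$, see [16]. The distinction between oracle complexity and sample complexity is discussed in [17]. Our bounds depend only logarithmically on $L$ and $\Delta$. The first of them has the same form as the bound of Carmon, Livni, and Yehudayoff [18] for the excess risk of empirical minimizers in the convex case.

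Several ingredients are borrowed. Checking an estimate against held-out data, and paying only for the description of the disagreements, goes back to Dwork et al. [19] and to Blum and Hardt [20]. Our weight update is the least-mean-squares rule, and Proposition 3.1 is a form of its energy inequality [21, 22]. The reduction of vectors to scalars is due to Feldman, Guzmán, and Vempala [23]. The restarts are inspired by Nisan's reuse of random bits against bounded memory [24]. Our contribution is a hierarchy of reweighted mini-batches in which errors only add up from level to level, while corrections become geometrically rarer.

Section 2 fixes the setting, and Section 3 describes the estimator. Section 4 contains the upper bounds and their consequences for stationary points. The lower bound is proved in Section 5.

## 2. PRELIMINARIES

We use the following assumption throughout.

**Assumption 2.1.** Let $P$ be a probability distribution on a measurable space $\Xi$, and let $f:\mathbb R^n\to\mathbb R$ be differentiable. Let $g:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable with
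$$\|g(x,\xi)\|_2\le G\quad\text{and}\quad\int g(x,\xi)\,dP(\xi)=\nabla f(x)\qquad\text{for all }x\in\mathbb R^n,\ \xi\in\Xi .$$

For a finite sum $f=\frac1p\sum_{k=1}^pf_k$, we take $P$ uniform on $\{1,\dots,p\}$ and $g(x,k)=\nabla f_k(x)$. A *mini-batch* $B$ consists of $b$ independent samples from $P$. For a function $h$ on $\Xi$, we write $Ph$ for its expectation and $Bh$ for its average over $B$. Constants in $O(\cdot)$ are absolute.

**Definition 2.1.** A *method* consists of a state set $Z$, an initial state $z^1$, and maps $X_t$ and $\Psi_t$. In iteration $t\in\{1,\dots,T\}$, it requests the gradient at $x^t:=X_t(z^t)$, receives an estimate $\hat g^t$, and sets $z^{t+1}:=\Psi_t(z^t,\hat g^t)$. It has *$D$ bits of state* if $|Z|\le2^D$.

The maps are arbitrary measurable maps. They may depend on $f$, on $P$, and on random bits that are independent of the estimator's randomness. We always condition on these bits. The estimator need not know the maps. Implemented with a fixed word length, the quasi-Newton iteration of [1] has $D=O(n)$, while a dense quasi-Newton method has $D$ of order $n^2$.

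We treat two cases in parallel.

**Assumption 2.2.** One of the following conditions holds.

(A) The method has $D$ bits of state, and $D$ is known.

(B) A probability distribution $Q$ on $\Xi$ and a number $K\ge1$ are known such that $P(E)\le KQ(E)$ for all measurable $E$. Integrals with respect to $Q$ can be evaluated.

**Example 2.1.** Let $f(x)=\frac1p\sum_k\varphi(x;u_k,v_k)$ with a known loss $\varphi$, known inputs $u_k$, and unknown labels $v_k\in\{1,\dots,K\}$. Suppose that $\|\nabla\varphi(x;u_k,v)\|_2\le G$ for all $x$, $k$, and $v$. Take $\Xi=\{1,\dots,p\}\times\{1,\dots,K\}$, let $P$ be uniform on the pairs $(k,v_k)$, and let $Q$ be uniform on $\Xi$. Then (B) holds. Drawing a sample means obtaining the label of a uniformly chosen input.

We reduce vectors to scalars by Kashin's representation.

**Lemma 2.1** (see [25]). *There is an absolute constant $C_0\ge1$ with the following property. For every $n$, there is an $(n,2n)$ matrix $V$ of spectral norm at most $1$ such that each $v$ with $\|v\|_2\le1$ can be written as $v=\frac{C_0}{\sqrt n}Va(v)$ with $a(v)\in[-1,1]^{2n}$.*

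Choosing $a(v)$ with minimal Euclidean norm makes it measurable. In iteration $t$, we pose the $2n$ *queries*
$$\xi\mapsto a_j\big(g(x^t,\xi)/G\big),\qquad j=1,\dots,2n .$$
If $y\in[-1,1]^{2n}$ is the vector of answers, we return
$$\hat g^t:=\frac{C_0G}{\sqrt n}\,Vy. \tag{2.1}$$
If every answer is within $\alpha$ of the expectation of its query, then $\|\hat g^t-\nabla f(x^t)\|_2\le2C_0G\alpha$.

It therefore suffices to answer $m:=2nT$ adaptively chosen queries $q_1,\dots,q_m:\Xi\to[-1,1]$. Our answers will lie in a finite grid $Y$. The *query state* consists of $z^t$ and the answers already given in iteration $t$. Together with the step number, it determines the next query. In case (A), it takes at most $2^M$ values, where
$$M:=D+2n\lceil\log_2|Y|\rceil. \tag{2.2}$$
In case (B), we put $M:=\infty$.

## 3. THE ALGORITHM

We first describe how a single mini-batch $B$ is corrected. It carries a bounded weight function $w:\Xi\to\mathbb R$. Define
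$$\text{(A)}\quad\Phi(w):=\tfrac12B(w^2),\quad\kappa:=1;\qquad\qquad\text{(B)}\quad\Phi(w):=\tfrac12B(w^2)+\tfrac12\|w\|_r^2,\quad\kappa:=r .$$
Here $r:=2+2\ln K$, and $\|\cdot\|_r$ is the norm of $L^r(Q)$. The corrected estimate of $Pq$ is $Bq+\Phi'(w)q$. In case (A), it is the weighted average $B((1+w)q)$. In case (B), the term $\|w\|_r^{2-r}Q(|w|^{r-2}wq)$ is added, which is read as $0$ if $\|w\|_r=0$.

By Hölder's inequality, the second derivative of $c\mapsto\frac12\|w+cq\|_r^2$ is at most $(r-1)\|q\|_r^2$. Hence in both cases
$$\Phi(w+cq)\le\Phi(w)+c\,\Phi'(w)q+\tfrac\kappa2c^2\qquad\text{for all }c\in\mathbb R\text{ and }|q|\le1. \tag{3.1}$$

Let $1/\gamma$ be a positive integer, and let $Y:=\gamma\mathbb Z\cap[-1,1]$. We write $[u]$ for a point of $Y$ nearest to $u$, with a fixed rule for ties. The analysis uses the quantity
$$\Omega(w):=Pw-Bw-\Phi(w),$$
which the algorithm never evaluates.

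**Proposition 3.1.** *Let $|q|\le1$, $\mu:=Pq$, and $y:=[Bq+\Phi'(w)q]$. For any target $y'\in Y$ and $c:=(y'-y)/\kappa$, we have*
$$(y-\mu)^2-(y'-\mu)^2\le2\kappa\big(\Omega(w+cq)-\Omega(w)\big)+2\gamma|y'-y|. \tag{3.2}$$

*Proof.* Put $u:=Bq+\Phi'(w)q$. We claim that $cu\le cy+\gamma|c|$. If $|u|\le1$, this follows from $|u-y|\le\gamma$. If $u>1$, then $y=1$ and $c\le0$, so $cu\le cy$. The case $u<-1$ is symmetric. By (3.1),
$$\Omega(w+cq)-\Omega(w)\ge c(\mu-u)-\tfrac\kappa2c^2\ge c(\mu-y)-\tfrac\kappa2c^2-\gamma|c| .$$
Multiply by $2\kappa$ and use $2(y'-y)(\mu-y)-(y'-y)^2=(y-\mu)^2-(y'-\mu)^2$. □

The two squared errors in (3.2) have the same coefficient. Thus a mini-batch that learns from inexact targets does not amplify their errors. We use this to let each mini-batch learn from the next one.

Let $\Phi_\ell$ and $\Omega_\ell$ denote the above functions for the mini-batch $B_\ell$.

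**Algorithm 3.1.** (multilevel reweighting of fixed mini-batches)

*Input:* independent mini-batches $B_1,\dots,B_{R+1}$ of size $b$, threshold $\tau$, grid $Y$, restart length $M$.

1. Set $w_\ell:=0$ for $\ell\le R+1$, and set the counters $i_\ell:=0$ for $\ell\le R$.
2. **for** $s=1,\dots,m$ **do**
3. &emsp; Receive $q_s$ and compute $y_\ell:=[B_\ell q_s+\Phi_\ell'(w_\ell)q_s]$ for $\ell=1,\dots,R+1$.
4. &emsp; Let $J_s$ be the largest $\ell\le R$ with $|y_{\ell+1}-y_\ell|>\tau$, or $0$ if there is none.
5. &emsp; Answer $y_{J_s+1}$.
6. &emsp; Draw an independent integer $\Gamma_s\ge0$ with $\Pr(\Gamma_s\ge j)=2^{-j}$, and set $H_s:=\min\{J_s+\Gamma_s,R\}$.
7. &emsp; Set $w_\ell:=w_\ell+\kappa^{-1}(y_{\ell+1}-y_\ell)\,q_s$ for $\ell=1,\dots,H_s$.
8. &emsp; Set $i_\ell:=i_\ell+1$ for $\ell=1,\dots,\min\{H_s+1,R\}$.
9. &emsp; If some $i_\ell$ equals $M$, take the largest such $\ell$ and reset $w_j:=0$, $i_j:=0$ for all $j\le\ell$.
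10. **end for**

**Remark 3.1.** (explanation of Algorithm 3.1)

(a) Line 7 is a damped least-change correction toward the secant-type condition that level $\ell$ should reproduce the estimate of level $\ell+1$. It acts on the weights of the data rather than on a Hessian approximation.

(b) The mini-batch $B_\ell$ influences the run only in steps with $H_s\ge\ell-1$. The counter $i_\ell$ counts these steps.

(c) The random increment $\Gamma_s$ ensures that every level that serves as a target is itself corrected with probability at least $1/2$, the top level excepted. This allows the same threshold $\tau$ on all levels.

(d) The restarts in line 9 occur only in case (A). Immediately after a restart of level $\ell$, the query state is all that the first $\ell$ levels and the method retain of the past.

(e) In case (A), one weight per sample is stored. With $N$ samples in total, an iteration needs $N$ component gradients, their Kashin coefficients, $O(nN)$ elementwise operations and sums, and the product (2.1). In Example 2.1, it also needs a pass over the $pK$ pairs of inputs and labels.

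Given an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1)$, we choose
$$R:=\Big\lceil\log_2\frac{4m}{\delta}\Big\rceil,\qquad\tau:=\frac\alpha{R+1},\qquad\nu:=\frac{\tau^2}{400R^2},\qquad\gamma:=\frac1{\lceil\sqrt{R/\nu}\,\rceil},$$
$$\beta:=\nu\,2^{-R-2},\qquad\Lambda_0:=\ln\frac{16Rm^2|Y|^3}{\beta}. \tag{3.3}$$
The mini-batch size $b$ is the smallest integer with
$$b\ge\frac{36\kappa\Lambda_0}{\nu}\qquad\text{and, in case (A),}\qquad b\ge\frac{8\Lambda_0M}{\gamma}. \tag{3.4}$$

## 4. CONVERGENCE RESULTS

We first study one level and then the whole hierarchy. Let $y_{\ell,s}$ be the value of $y_\ell$ in step $s$, and put $e_{\ell,s}:=y_{\ell,s}-Pq_s$. Let $\sigma$ be the first step with $H_\sigma=R$, or $\sigma:=m$ if there is none. Define
$$U_\ell:=\{s\le\sigma:H_s\ge\ell\}\qquad\text{for }\ell=0,\dots,R .$$
These sets decrease with $\ell$, and $|U_R|\le1$.

### 4.1. Estimates for a Fixed Mini-Batch

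**Lemma 4.1.** *Let $h$ be a bounded function that is independent of the mini-batch $B$, and let $I>0$. With probability at least $1-e^{-I}$,*
$$\Omega(h)\le\frac{2(1+\|h\|_\infty)I}{b}\quad\text{in case (A)},\qquad\Omega(h)\le\frac{6I}{b}\quad\text{in case (B)}.$$

*Proof.* For $u\ge-1/2$ we have $e^{u-u^2}\le1+u$. For $u<-1/2$ we have $e^{u-u^2}<3/4\le1+u+u^2$. We apply these inequalities to $u=-\lambda h(\xi)$ with $\lambda>0$.

In case (A), take $\lambda:=1/(2+2\|h\|_\infty)$. Then $Pe^{-\lambda h-\lambda^2h^2}\le e^{-\lambda Ph}$. By independence of the samples and Markov's inequality, with probability at least $1-e^{-I}$,
$$Ph-Bh\le\lambda B(h^2)+\frac I{\lambda b}.$$
Since $\lambda\le1/2$, the first term on the right is at most $\Phi(h)$.

In case (B), take $\lambda:=1/6$. Then $Pe^{-\lambda h-\lambda^2h^2}\le e^{-\lambda Ph+\lambda^2P(h^2)}$. With the same probability,
$$Ph-Bh\le\tfrac16\big(B(h^2)+P(h^2)\big)+\frac{6I}b.$$
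Moreover, $P(h^2)\le(P|h|^r)^{2/r}\le K^{2/r}\|h\|_r^2\le e\|h\|_r^2$. Since $e/6\le1/2$, the first term on the right is again at most $\Phi(h)$. □

The weight function $w_\ell$ does depend on $B_\ell$. The next proof shows that it nevertheless lies in a small family that does not.

**Lemma 4.2.** *There is an event $\mathcal G$ of probability at least $1-\beta$ on which*
$$|e_{R+1,s}|\le\gamma+\sqrt{2\Lambda_0/b}\qquad\text{for all }s\le\sigma, \tag{4.1}$$
*and, for every $\ell\in\{1,\dots,R\}$,*
$$\sum_{s\in U_\ell}\big(e_{\ell,s}^2-e_{\ell+1,s}^2\big)\le3\gamma\sum_{s\in U_\ell}|e_{\ell+1,s}-e_{\ell,s}|+\frac{12\kappa}b\Big(\Lambda_0|U_{\ell-1}|+\sum_{j=\ell}^R|U_{j-1}|\Big). \tag{4.2}$$

*Proof.* Condition on $\Gamma_1,\dots,\Gamma_m$.

*Step 1: the top level.* Consider an auxiliary run in which $y_{R+1}$ is replaced by $y_R$. It does not involve $B_{R+1}$. In the steps $s<\sigma$ we have $J_s\le H_s<R$, so the two runs give the same answers and make the same updates. They therefore pose the same queries $q_1,\dots,q_\sigma$. Since $w_{R+1}=0$, Hoeffding's inequality for the $m$ auxiliary queries gives (4.1), except with probability $2me^{-\Lambda_0}\le\beta/2$.

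*Step 2: describing the weights.* Fix $\ell\le R$, and condition also on $B_1,\dots,B_{\ell-1}$. The resets of level $\ell$ divide the steps $1,\dots,\sigma$ into consecutive intervals, which we call *epochs*. At the start of an epoch, $w_j=0$ and $i_j=0$ for all $j\le\ell$. An epoch contains at most $M$ elements of $U_{\ell-1}$.

For each step $s\in U_{\ell-1}$ in the epoch, form a *record* consisting of

* the step number $s$,
* the values $y_{\ell,s}$ and $y_{\ell+1,s}$,
* the answer given in line 5, and
* one bit stating whether $H_s\ge\ell$.

There are at most $2m|Y|^3$ possible records. We claim that the starting step, the query state at that step, and the records determine $w_\ell$ at the end of the epoch, before it is reset.

To see this, simulate the method and the levels below $\ell$ step by step. In each step, the query state gives $q_s$, and $y_1,\dots,y_{\ell-1}$ can be computed.

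If $s$ has no record, then $J_s\le H_s\le\ell-2$. Hence $J_s$ can be read off from $y_1,\dots,y_{\ell-1}$. This gives $H_s$, the answer, and all updates of weights and counters.

If $s$ has a record, then the answer is recorded. All levels below $\ell$ are updated, using the recorded $y_{\ell,s}$ for level $\ell-1$, and their counters are increased. The record also determines the change of $w_\ell$.

Finally, every reset inside the epoch is caused by a counter below level $\ell$, so it can be simulated as well. This proves the claim. We assign the zero function to any description that cannot be decoded.

*Step 3: a union bound.* The decoded functions do not depend on $B_\ell$. For a description with $i\ge1$ records, apply Lemma 4.1 with $I:=\Lambda_0i$ if it describes the first epoch, and with $I:=M+\Lambda_0i$ otherwise. Later epochs exist only in case (A), and there are at most $m2^M$ choices for their starting step and query state. The total failure probability is at most
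$$2m\sum_{i\ge1}\big(2m|Y|^3e^{-\Lambda_0}\big)^i\le8m^2|Y|^3e^{-\Lambda_0}=\frac\beta{2R}.$$
Let $\mathcal G$ be the event that none of these failures occurs on any level and that (4.1) holds. Then $\Pr(\mathcal G)\ge1-\beta$.

*Step 4: summation.* Assume $\mathcal G$ and consider an epoch with at least one record. Let $w$ be its final weight function, and let $d$ be the sum of $|e_{\ell+1,s}-e_{\ell,s}|$ over its steps in $U_\ell$. Since $\Omega_\ell(0)=0$, summing (3.2) over these steps bounds the contribution of the epoch to the left side of (4.2) by $2\kappa\Omega_\ell(w)+2\gamma d$.

In case (B), we have $2\kappa\Omega_\ell(w)\le12\kappa I/b$. In case (A), we have $\|w\|_\infty\le d$ and $I\le2\Lambda_0M$, so (3.4) gives
$$2\Omega_\ell(w)\le\frac{4I}b+\frac{4I}b\,d\le\frac{4I}b+\gamma d .$$
In both cases, the contribution is at most $3\gamma d+12\kappa I/b$. Epochs without records contribute nothing.

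It remains to sum the numbers $I$. The records contribute $\Lambda_0|U_{\ell-1}|$. Each epoch after the first contributes at most $M$ more. Such an epoch begins when a counter $i_j$ with $j\ge\ell$ reaches $M$ and is reset. Thus it can be charged to $M$ elements of $U_{j-1}$ that are not charged again for the same $j$. These contributions total at most $\sum_{j=\ell}^R|U_{j-1}|$, and (4.2) follows. □

### 4.2. Analysis of the Whole Hierarchy

**Theorem 4.1.** *Let Assumption 2.2 hold, and choose the parameters by (2.2), (3.3), and (3.4), with $M=\infty$ in case (B). With probability at least $1-\delta$, every answer of Algorithm 3.1 is within $\alpha$ of $Pq_s$.*

*Proof.* We show that, with high probability, no correction reaches level $R$. Put
$$W:=m+\sum_{\ell=1}^R2^\ell\,\mathbb E\,\big|\{s\le\sigma:J_s=\ell\}\big|,$$
and, for $\ell=1,\dots,R$,
$$A_\ell:=2^\ell\,\mathbb E\sum_{s\in U_\ell}e_{\ell,s}^2,\qquad A_\ell':=2^\ell\,\mathbb E\sum_{s\in U_\ell}e_{\ell+1,s}^2 .$$
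Let $A$ be the largest of these $2R$ numbers. Both $W$ and $A$ are finite.

*Step 1: the effect of the random increments.* The event $\{s\le\sigma\}$, the index $J_s$, and the errors $e_{\ell,s}$ are determined before $\Gamma_s$ is drawn. Conditionally on everything up to that moment, the event $H_s\ge\ell$ has probability $\min\{1,2^{J_s-\ell}\}$ for $0\le\ell\le R$. This probability is at most $2^{J_s-\ell}$, and it drops by at most a factor of $2$ when $\ell$ increases by $1$. Therefore
$$\mathbb E|U_\ell|\le2^{-\ell}W\quad(0\le\ell\le R),\qquad A_\ell'\le A_{\ell+1}\quad(1\le\ell<R). \tag{4.3}$$

*Step 2: bounding $A$ by $W$.* Take expectations in (4.2) and multiply by $2^\ell$. By the Cauchy–Schwarz inequality and (4.3),
$$2^\ell\,\mathbb E\sum_{s\in U_\ell}|e_{\ell+1,s}-e_{\ell,s}|\le\sqrt W\Big(\sqrt{A_\ell}+\sqrt{A_\ell'}\Big)\le2\sqrt{WA}.$$
By (4.3), $\Lambda_0\ge4$, and (3.4), the last term of (4.2) contributes at most
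$$\frac{12\kappa}b(2\Lambda_0+4)W\le\frac{36\kappa\Lambda_0}bW\le\nu W .$$
Outside $\mathcal G$, the left side of (4.2) is at most $4m$. This event contributes at most $2^R\cdot4m\beta=\nu m\le\nu W$. Hence
$$A_\ell\le A_\ell'+6\gamma\sqrt{WA}+2\nu W. \tag{4.4}$$

By (3.3) and (3.4), the right side of (4.1) is at most $\sqrt{2\nu}$. Together with $|U_R|\le1$, this gives
$$A_R'\le2\nu W+2^R\cdot4\beta\le3\nu W .$$
We now apply (4.4) and (4.3) alternately, from level $R$ downward. Using $\gamma^2\le\nu/R$, we obtain
$$A\le3\nu W+6R\gamma\sqrt{WA}+2R\nu W\le\frac A2+(3+20R)\,\nu W .$$
Thus
$$A\le46R\nu W. \tag{4.5}$$

*Step 3: bounding $W$ by $A$.* If $s\le\sigma$ and $J_s=\ell\ge1$, then $s\in U_\ell$ and
$$\tau^2<(e_{\ell+1,s}-e_{\ell,s})^2\le2e_{\ell,s}^2+2e_{\ell+1,s}^2 .$$
With (4.5) and the choice of $\nu$, it follows that
$$W\le m+\frac2{\tau^2}\sum_{\ell=1}^R(A_\ell+A_\ell')\le m+\frac{184R^2\nu}{\tau^2}\,W\le m+\frac W2 .$$
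So $W\le2m$, and (4.3) yields $\Pr(U_R\ne\emptyset)\le2m\,2^{-R}\le\delta/2$.

*Step 4: accuracy.* Since $\beta\le\delta/2$, with probability at least $1-\delta$ the event $\mathcal G$ holds and $U_R=\emptyset$. Then $\sigma=m$. By the definition of $J_s$, consecutive levels from $J_s+1$ upward differ by at most $\tau$. Hence, for every $s$,
$$|y_{J_s+1,s}-Pq_s|\le R\tau+|e_{R+1,s}|\le R\tau+\sqrt{2\nu}\le\alpha .\qquad\square$$

We can now state the main result.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $0<\varepsilon\le G$ and $0<\delta<1$, and put*
$$\Lambda:=\ln\frac{e\,nTG}{\varepsilon\delta}.$$
*With $\alpha:=\varepsilon/(2C_0G)$, Algorithm 3.1 and formula (2.1) use $N$ samples, drawn once, where*
$$N=O\Big(\Lambda^6\Big(\frac{G^2}{\varepsilon^2}+\frac{(D+n)G}{\varepsilon}\Big)\Big)\quad\text{in case (A)},\qquad N=O\Big(\Lambda^6\,\frac{G^2\ln(eK)}{\varepsilon^2}\Big)\quad\text{in case (B)}.$$
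*With probability at least $1-\delta$, we have*
$$\|\hat g^t-\nabla f(x^t)\|_2\le\varepsilon\qquad\text{for all }t\in\{1,\dots,T\}.$$

*Proof.* The accuracy follows from Theorem 4.1 and the bound after (2.1). By (3.3),
$$R=O(\Lambda),\qquad\Lambda_0=O(\Lambda),\qquad1/\nu=O(\Lambda^4/\alpha^2),\qquad1/\gamma=O(\Lambda^{5/2}/\alpha).$$
Hence (3.4) gives $N=(R+1)b=O(\kappa\Lambda^6/\alpha^2)$ in case (B). In case (A), it gives $N=O(\Lambda^6/\alpha^2+M\Lambda^{9/2}/\alpha)$, and $M=O(D+n\Lambda)$ by (2.2). □

**Remark 4.1.** No convexity and no Lipschitz continuity of the gradients are used. For the full-gradient version of the iteration in [1], implemented with a fixed word length, $\tilde O(G^2/\varepsilon^2+nG/\varepsilon)$ components supply all gradients to accuracy $\varepsilon$, provided that Assumption 2.1 holds. The theorem controls the gradient errors. It does not assert that this particular iteration converges.

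### 4.3. Stationary Points

**Corollary 4.1.** *Let Assumption 2.1 hold, let $\nabla f$ be Lipschitz continuous with constant $L$, and let $f(x^1)-\inf f\le\Delta$, where $L$ and $\Delta$ are known. For $0<\varepsilon\le G$ and $0<\delta<1$, put*
$$\Lambda:=\ln\frac{e\,nG(1+L\Delta/\varepsilon^2)}{\varepsilon\delta}.$$
*With probability at least $1-\delta$, a point $x$ with $\|\nabla f(x)\|_2\le\varepsilon$ can be found from*
$$O\Big(\Lambda^7\Big(\frac{G^2}{\varepsilon^2}+\frac{nG}{\varepsilon}\Big)\Big)$$
*samples. Under condition (B), $O(\Lambda^6G^2\ln(eK)/\varepsilon^2)$ samples suffice.*

*Proof.* Apply Theorem 4.2 with accuracy $\varepsilon/8$ and $T:=\lceil11L\Delta/\varepsilon^2\rceil+1$ to the following method. Round each coordinate of $\hat g^t$ to a nearest multiple of $\varepsilon/(4\sqrt n)$, and call the result $v^t$. If $\|v^t\|_2\le3\varepsilon/4$, keep $x^t$ for all later iterations. Otherwise set $x^{t+1}:=x^t-v^t/L$.

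By (2.1), we always have $\|\hat g^t\|_2\le2C_0G$. So the coordinates of $L(x^t-x^1)$ are multiples of $\varepsilon/(4\sqrt n)$ of size $O(TG)$, and the method has $D=O(n\Lambda)$ bits of state.

On the event of Theorem 4.2, we have $\|v^t-\nabla f(x^t)\|_2\le\varepsilon/4$. Every step that is taken therefore satisfies
$$f(x^t)-f(x^{t+1})\ge\frac{\|v^t\|_2}{L}\Big(\frac{\|v^t\|_2}2-\frac\varepsilon4\Big)>\frac{3\varepsilon^2}{32L}.$$
Thus the method stops within $T$ iterations, and at that point $\|\nabla f(x^t)\|_2\le\varepsilon$. □

In the setting of Example 2.1, a number of labels that is nearly of order $G^2/\varepsilon^2$ therefore suffices for a smooth nonconvex model with any number of parameters, up to powers of $\ln n$ and the factor $\ln(eK)$.

Since $L$ enters only logarithmically, nonsmooth losses are covered as well. Let $\partial_\rho f(x)$ denote the convex hull of the Clarke subgradients of $f$ at points within distance $\rho$ of $x$.

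**Corollary 4.2.** *Let $f=\frac1p\sum_{k=1}^pf_k$, where each $f_k$ is Lipschitz continuous with constant $G$, and let $f(x^1)-\inf f\le\Delta$. For $\rho>0$ and $0<\varepsilon\le G$, a point with $\operatorname{dist}(0,\partial_\rho f(x))\le\varepsilon$ can be found with probability at least $1-\delta$ from $\tilde O(G^2/\varepsilon^2+nG/\varepsilon)$ sampled components. The hidden factor is polylogarithmic in $n$, $G/\varepsilon$, $1/\delta$, and $1+\Delta/(\rho G)$.*

*Proof.* Let $u$ be uniform in the unit ball, and put $f^\rho(x):=\mathbb Ef(x+\rho u)$. By [26], the gradient of $f^\rho$ is Lipschitz continuous with constant $O(G\sqrt n/\rho)$, and $\nabla f^\rho(x)\in\partial_\rho f(x)$.

Take $\xi=(k,u)$ and $g(x,\xi):=\nabla f_k(x+\rho u)$, with the value $0$ at points of nondifferentiability. Then Assumption 2.1 holds for $f^\rho$, whose initial gap is at most $\Delta+G\rho$. Apply Corollary 4.1. □

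The dimension-free bound of [27] for this problem is of order $\Delta G^2/(\rho\varepsilon^3)$. Corollary 4.2 replaces the factor $1/\rho$ by logarithms, at the price of the term $nG/\varepsilon$.

## 5. A LOWER BOUND

The term $G^2/\varepsilon^2$ in Theorem 4.2 is needed already to estimate the mean of a two-valued random variable. We now show that the term $DG/\varepsilon$ is needed too. The proof is a fingerprinting argument in the style of [7, 8], in which we keep track of the memory that it uses.

An estimator is called *local* if it receives the sampled indices and, in iteration $t$, only the point $x^t$ and the gradients of the sampled components at $x^t$. It may be randomized and may use unlimited time and memory. In case (A), our estimator is local.

**Theorem 5.1.** *There are absolute constants $c,D_0>0$ with the following property. Let $D\ge D_0$ and $0<\varepsilon\le G/100$, and consider a local estimator that uses*
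$$N\le\frac{c\,DG}{\varepsilon\ln D}$$
*samples. Then there are a finite sum of smooth functions on $\mathbb R$ with $|f_k'|\le G$, and a method with $D$ bits of state and $T\le D^3$ iterations, such that with probability at least $1/2$ some estimate has error greater than $\varepsilon$.*

*Proof.* Put $k_0:=\lfloor c_1D/\ln D\rfloor$ with a small absolute constant $c_1$, and set
$$p:=\lfloor k_0G/(100\varepsilon)\rfloor,\qquad T:=k_0^3 .$$
Then $p\ge k_0$, and $N\le p/400$ if $c$ is small enough. The components $f_k$ with $k>k_0$ are zero. Let $S$ be the set of sampled indices in $\{1,\dots,k_0\}$. By Markov's inequality, $|S|\le k_0/100$ with probability at least $3/4$.

*The instance.* Draw $u_1,\dots,u_T$ independently and uniformly from $[0,1]$. Given these numbers, draw independent bits $\chi_{t,k}$ with mean $u_t$ for $k\le k_0$. Assign a distinct integer $x(t,E)$ to each pair consisting of $t\le T$ and $E\subseteq\{1,\dots,k_0\}$. For $k\le k_0$, choose a smooth $f_k$ with $|f_k'|\le G$ and
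$$f_k'(x(t,E))=\begin{cases}G\chi_{t,k},&k\notin E,\\0,&k\in E.\end{cases}$$

The method stores a score for each $k\le k_0$, initially zero. Let $E_t$ be the set of indices whose score is at least $k_0^{7/4}$ before iteration $t$. The method requests the gradient at $x(t,E_t)$ and lets $a_t$ be the projection of $p\hat g^t/(k_0G)$ onto $[0,1]$. For each $k\notin E_t$, it adds $a_t(\chi_{t,k}-u_t)$, rounded to a multiple of $1/T$, to the score of $k$.

A score needs $O(\ln k_0)$ bits, so the state has at most $D$ bits if $c_1$ is small. The total rounding error of a score is at most $1$. Scores are frozen once they reach the threshold, so they never exceed $k_0^{7/4}+2$.

Condition on the sample and on the estimator's randomness. The following three events have probability tending to $1$ as $k_0\to\infty$, uniformly in this conditioning.

(i) *All sets $E_t$ lie in $S$.* For $k\notin S$, the answer $a_t$ is independent of $\chi_{t,k}$, given $u_t$ and the past. The unrounded score is thus a martingale with increments bounded by $1$. By the maximal Azuma inequality, it reaches $k_0^{7/4}-1$ with probability at most $\exp(-\sqrt{k_0}/4)$ for large $k_0$. Take a union bound over $k$.

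(ii) *We have $\sum_t(2u_t-1)a_t\le3k_0^{11/4}$.* Given the past, $a_t$ is a function of the bits $\chi_{t,k}$ with $k\in S\setminus E_t$. Its conditional mean $\psi(u)$ given $u_t=u$ is a polynomial, and differentiation shows that
$$u(1-u)\psi'(u)=\mathbb E\Big[a_t\sum_{k\in S\setminus E_t}(\chi_{t,k}-u)\,\Big|\,u_t=u\Big].$$
Integration by parts gives $\int_0^1u(1-u)\psi'(u)\,du=\int_0^1(2u-1)\psi(u)\,du$. Therefore the variables
$$a_t\sum_{k\in S\setminus E_t}(\chi_{t,k}-u_t)-(2u_t-1)a_t$$
are martingale differences bounded by $k_0+1$. By Chebyshev's inequality, their sum is at least $-k_0^{11/4}$ with probability tending to $1$. The first terms sum to the total unrounded score of $S$, which is at most $k_0(k_0^{7/4}+3)$. This proves (ii).

(iii) *We have $\sum_t(2u_t-1)\bar\chi_t\ge T/7$, where $\bar\chi_t:=\frac1{k_0}\sum_{k\le k_0}\chi_{t,k}$.* The summands are independent and bounded, and they have mean $1/6$.

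Suppose that these events hold, that $|S|\le k_0/100$, and that all estimates have error at most $\varepsilon$. Then $a_t$ is within $p\varepsilon/(k_0G)\le1/100$ of $\frac1{k_0}\sum_{k\notin E_t}\chi_{t,k}$. By (i), this number is within $1/100$ of $\bar\chi_t$. Hence (iii) gives
$$\sum_t(2u_t-1)a_t\ge\frac T7-\frac T{50}>\frac{k_0^3}{10},$$
which contradicts (ii) for large $k_0$.

Thus, for $D_0$ large enough, all estimates are accurate with probability at most $1/2$. By averaging, the same holds for some fixed choice of the $u_t$ and $\chi_{t,k}$. □

**Remark 5.1.** Theorem 5.1 concerns estimators that must serve every method with $D$ bits of state. It shows that Theorem 4.2(A) is optimal among local estimators, up to logarithmic factors, when $D\ge\max\{n,D_0\}$ and $T\ge D^3$. (Unused variables and idle iterations can be added to the instance.) It does not show that the term $nG/\varepsilon$ in Corollary 4.1 is necessary for finding stationary points.

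## CONCLUSION

For bounded component gradients, a logarithmic number of fixed mini-batches can support a very long iteration if their weights are corrected along the way. The size of the optimizer's state then replaces the number of iterations in the sample size, and it appears only in a term of order $1/\varepsilon$. This gives methods with few stored vectors a statistical advantage in the worst case, in addition to their computational one. With known inputs, the dependence on the state size disappears altogether.

The bounds count samples or labels and not gradient evaluations. The logarithmic factors have not been optimized, and we have not tested the method numerically. It remains open whether an algorithm that exploits its knowledge of the optimizer can lower the term $nG/\varepsilon$ without side information, while keeping the dependence on $L$ and $\Delta$ logarithmic.
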